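# DISTANCE-TO-MEASURE SIGNATURES AT FIXED SAMPLE SIZE: COMPLETENESS AND RIGIDITY ON COMPACT ANALYTIC MANIFOLDS

Claude

*Autonomous unpublished manuscript*

We ask what the distance-to-measure signatures of a sample of $n$ points, taken for all numbers of nearest neighbours, reveal about the sample and the space it lies in. On a compact real-analytic Riemannian manifold, they determine the distance matrix of almost every sample up to relabelling. Our main result is a rigidity theorem at a sample size that depends only on the dimension $d$. If $n>d^2+d$, two given analytic manifolds with non-isometric universal covers are told apart, with probability one, by the signatures of a single sample with any joint density. For these $n$, on a simply connected analytic manifold, the signatures determine almost every sample up to isometry. Their joint law then characterises i.i.d. uniform sampling, up to isometries and relabelling, and every invariant test is dominated by a test based on signatures. Without simple connectivity, the domination costs an exponentially small increase of the level. No dimension-free sample size exists: for every $N$, two nowhere locally isometric compact analytic manifolds, both carrying a uniform measure, have the same $N$-point distance laws.

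## 1. Introduction.

1.1. *Distance-based signatures at a fixed sample size.* Classical tests of uniformity on manifolds rely on harmonic analysis, as in Beran (1968) and Giné (1975). The tests of Brécheteau (2025) use only nearest-neighbour distances. They are built on the distance-to-measure (DTM) of Chazal, Cohen-Steiner and Mérigot (2011), through the DTM-signatures that Brécheteau (2019) introduced to compare metric measure spaces. They are meant to detect dependence between the points as well as non-uniformity.

The characterisations of the uniform measure in Brécheteau (2025, Proposition 2.3 and Corollary 2.1) hold for population signatures, or as $n\to\infty$. Section 2.2.3 of that paper raises the question of identifiability at fixed $n$, for barycenters of signatures. Among dependent samples, barycenters cannot suffice. They consist of finitely many expectations, so by Carathéodory's theorem a finitely supported law reproduces them. We therefore study the empirical signatures themselves, and ask two questions.

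* Do they keep all the information relevant to testing that the sample is i.i.d. uniform?
* How many points do they need to distinguish two geometries?

The second question is a finite form of the reconstruction theorem of Gromov (2007, Section 3½.5), by which the laws of the distance matrices of *all* sizes determine a metric measure space. Mémoli and Needham (2022) study what survives with two points. They give counterexamples, and characterise the round sphere under curvature assumptions. Fefferman et al. (2020) approximate a manifold from distances between random points, with an error that vanishes as $n\to\infty$. We know of no earlier exact result for general analytic manifolds with a sample size depending only on the dimension.

In Euclidean space, the recovery of a generic configuration from distances is well understood; see Asimow and Roth (1978), Connelly (2005) and Gortler, Healy and Thurston (2010). Unlabelled distances are treated by Boutin and Kemper (2004) and Gortler, Theran and Thurston (2019). Widdowson and Kurlin (2022) prove generic completeness of the lists of neighbour distances attached to each point. DTM-signatures do not provide these lists, since values obtained for different numbers of neighbours are not linked to a common point.

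1.2. *Framework and notation.* Unless stated otherwise, a *manifold* is a compact connected real-analytic Riemannian manifold of positive dimension, without boundary, with geodesic distance $\mathrm d$. Spheres, flat tori, Grassmannians and the Bolza surface are examples. We write $\mu_0$ for the normalised volume, which is the uniform measure in these examples, and $\mathbb P_0=\mu_0^{\otimes n}$. "Almost every" refers to volume.

Let $x=(x_1,\dots,x_n)$, $n\ge2$, be a sample in a metric space, and $\mu_n=\frac1n\sum_i\delta_{x_i}$. For $0\le k\le n-1$, let $S_{i,k}$ be the sum of the $k$ smallest numbers among $\mathrm d^2(x_i,x_j)$, $j\ne i$. The *DTM-signature* with parameter $h=q/n$ is

$$s_{q/n}(\mu_n)=\frac1n\sum_{i=1}^n\delta_{\sqrt{S_{i,q-1}/q}}.\tag{1.1}$$

We set $\mathbf S(x)=(s_{q/n}(\mu_n))_{1\le q\le n}$. Knowing $\mathbf S(x)$ amounts to knowing, for each $k$ separately, the multiset $\{S_{1,k},\dots,S_{n,k}\}$.

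DEFINITION 1.1. *Samples $x\in M^n$ and $x'\in M'^n$ are congruent if $x'_{\pi(i)}=F(x_i)$ for all $i$, for some isometry $F:M\to M'$ and some permutation $\pi$. A function on $M^n$ is invariant if it is constant on congruence classes. In dimension $d$, a sample is $\delta$-dense if every open ball of radius $\delta$ contains more than $d^2+d$ of its points.*

1.3. *Contributions and organisation of the paper.* Section 2 contains the discrimination results. Theorem 2.1 recovers the distance matrix from the signatures. Theorem 2.2, our main result, passes from distances to isometries as soon as $n>d^2+d$. Theorem 2.3 strengthens it for two samples on the same manifold.

Section 3 gives the statistical consequences. Theorem 3.1 concerns tests of uniformity and independence, against arbitrary alternatives. Corollary 3.1 gives error-free tests between two geometries. Proposition 3.1 and Theorem 3.2 show that the sample size must grow with the dimension. All proofs are in Section S.

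## 2. Discrimination properties of empirical signatures.

2.1. *From signatures to distances.*

THEOREM 2.1. *Let $x$ be a sample of $n$ points in a metric space, whose $\binom n2$ squared distances are linearly independent over $\mathbb Q$. Every sample $x'$ of $n$ points, in any metric space, with $\mathbf S(x')=\mathbf S(x)$ has the same distance matrix as $x$, up to relabelling. On a manifold, almost every sample satisfies this assumption.*

The proof is in Section S.1.

2.2. *From distances to the manifold.*

THEOREM 2.2. *Let $M$ and $M'$ be compact connected analytic Riemannian manifolds, let $d=\dim M$, and let $n>d^2+d$. There are Borel sets $G\subset M^n$ and $G'\subset M'^n$ of full volume such that the following holds whenever $x\in G$, $x'\in G'$ and $\mathbf S(x)=\mathbf S(x')$.*

1. *The universal covers of $M$ and $M'$ are isometric.*
2. *If $M$ and $M'$ are simply connected, then $x$ and $x'$ are congruent.*
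3. *If $x$ is $\delta$-dense, where $10\delta$ is at most the injectivity radius of both manifolds, then $x$ and $x'$ are congruent.*

The proof is in Sections S.2 and S.3. The bound on $n$ involves no curvature, diameter or symmetry. For surfaces, seven points suffice.

The argument runs as follows. Near a generic sample, the distance matrices realised on $M$ form a submanifold. Adding a point raises its dimension by at least $d$. Its dimension is also at most $d$ times the number of points, so some point must raise it by exactly $d$. Moving that point in $M$ can then be imitated by moving only its counterpart in $M'$. The eikonal equation forces the resulting map to be an isometry.

2.3. *Samples on a given manifold.* When $M'=M$, no exceptional set is needed for $x'$. This matters for alternatives without a density, such as grids. Let

$$\mathscr I_n=\{x\in M^n:\ \text{every }x'\in M^n\text{ with }\mathbf S(x')=\mathbf S(x)\text{ is congruent to }x\},$$

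and $\epsilon_n=1-\mathbb P_0(\mathscr I_n)$.

THEOREM 2.3. *Let $M$ be a manifold of dimension $d$. The set $\mathscr I_n$ is Borel. If $M$ is simply connected and $n>d^2+d$, then $\epsilon_n=0$. In general, $\epsilon_n\le Ce^{-cn}$ for some $C,c>0$ depending on $M$.*

The proof is in Section S.4. On round spheres, including the circle, distances determine the Gram matrix, so Theorem 2.1 already gives $\epsilon_n=0$ for every $n$.

## 3. Consequences for statistical tests.

3.1. *Tests of uniformity and independence.* Let the sample have an arbitrary law $\mathbb P$ on $M^n$, and consider $\mathrm H_0:\mathbb P=\mathbb P_0$. Let $\bar{\mathbb P}$ be the law obtained by applying an independent Haar-distributed isometry of $M$ and an independent uniform permutation. No invariant statistic distinguishes $\mathbb P$ from $\bar{\mathbb P}$.

THEOREM 3.1. *Let $M$ be a manifold.*

1. *For every invariant test $\psi$, there is a test $\psi^*$, measurable with respect to $\mathbf S$, such that $\psi^*\ge\psi$ everywhere and*
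$$\mathbb P_0(\psi^*=1)\le\mathbb P_0(\psi=1)+\epsilon_n.$$
2. *Assume $\epsilon_n=0$, for instance that $M$ is simply connected and $n>d^2+d$. Then $\mathbf S$ has the same law under $\mathbb P$ and $\mathbb P_0$ if and only if $\bar{\mathbb P}=\mathbb P_0$. When $\mathbb P=\mu^{\otimes n}$, this holds if and only if $\mu=\mu_0$.*

Thus signatures can match the power of any invariant test, such as a Sobolev test, against all alternatives at once, at a cost $\epsilon_n$ in level.

3.2. *An upper bound on the sample size needed to distinguish two geometries.*

COROLLARY 3.1. *Let $M,M'$ be manifolds with non-isometric universal covers, let $d=\dim M$ and $n>d^2+d$. There is a test based on $\mathbf S$ that equals $0$ almost surely under every absolutely continuous law on $M^n$, and $1$ almost surely under every absolutely continuous law on $M'^n$.*

In particular, a simply connected analytic manifold of dimension $d$ is determined, among simply connected analytic manifolds, by the law of the distance matrix of $d^2+d+1$ independent points from $\mu_0$.

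3.3. *Lower bounds on the sample size.* Error-free discrimination needs a number of points at least linear in $d$.

PROPOSITION 3.1. *If $\dim M=\dim M'=d$ and $2\le n\le d+1$, the laws of $\mathbf S$ for i.i.d. samples from the two normalised volumes are not mutually singular.*

Theorem 3.1, Corollary 3.1 and Proposition 3.1 are proved in Section S.5. One might still hope that a bounded number of points always gives *different* laws. This fails, even among spaces that are homogeneous in the sense of Brécheteau (2025).

THEOREM 3.2. *For every $N\ge2$ there are manifolds $M,M'$, of the same dimension $d\le2^{N^2/2+6}$, such that:*

1. *the normalised volume of a ball depends only on its radius, through the same function on $M$ and $M'$;*
2. *for $n\le N$, the distance matrices of i.i.d. uniform $n$-samples on $M$ and $M'$ have the same law;*
3. *no nonempty open subset of $M$ is isometric to an open subset of $M'$.*

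The proof is in Section S.6. By the first property, $M$ and $M'$ have the same population DTM-signature for every $h$. By Corollary 3.1, the empirical signatures of $d^2+d+1$ points nevertheless separate them almost surely.

## 4. Conclusions and Perspectives.

On analytic manifolds, DTM-signatures distinguish two local geometries from a number of points that depends only on the dimension. The least number that always allows an error-free test lies between $d+2$ and $d^2+d+1$. We do not know its exact value. A dimension count suggests $2d+2$, the first $n$ with $\binom n2>nd$.

Our results use exact distances and all $n$ mass parameters. They give neither an algorithm nor a bound under noise, and the sets $G,G'$ depend on the pair of manifolds. Whether one barycenter signature characterises $\mu_0$ among i.i.d. samples is not settled here.

## S. Proofs.

In Sections S.1 to S.3, manifolds are complete, connected and analytic. They are compact only where this is stated. Put $\rho=\mathrm d^2/2$. We use the following standard facts. The set $\mathcal O$ of pairs $(p,q)$ with $q$ outside the cut locus of $p$ is open, symmetric and of full volume. On $\mathcal O$, the function $\rho$ is analytic and

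$$\nabla_p\rho(p,q)=-\exp_p^{-1}(q),\qquad|\nabla_p\rho(p,q)|^2=2\rho(p,q).\tag{S.1}$$

The map $q\mapsto\exp_p^{-1}(q)$ is a diffeomorphism onto its image. A nonzero analytic function on a connected manifold has a null zero set.

S.1. *Proof of Theorem 2.1.* We call the numbers $e_{ij}=\mathrm d^2(x_i,x_j)$ *edges*. They form a basis of their $\mathbb Q$-span, which is also the span of the $S_{i,k}$. The corresponding numbers $e'_{ij}$ for $x'$ span the same space. Hence they form a basis too, and in particular they are distinct. The case $n=2$ is immediate, so let $n\ge3$.

Let $\varepsilon_{a,k}=S_{a,k}-S_{a,k-1}$ be the $k$-th smallest edge at $a$. Two distinct edges share at most one vertex, so $S_{a,k}$ determines $a$ when $k\ge2$.

A *step* of level $k\in\{0,\dots,n-2\}$ is a pair $(i,k)$. Its *value* is $S'_{i,k+1}-S'_{i,k}$. Each $e'_{ij}$ is the value of exactly two steps, which we call *twins*. For $k\ge1$, we have $S'_{i,k+1}=S_{a,k+1}$ for a unique $a$, the *head* of the step. Distinct steps of the same level have distinct heads. We call such a step a *switch* if $S'_{i,k}\neq S_{a,k}$. The value of a step that is not a switch is a single edge.

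We show that there is no switch. The value of a switch is $S_{a,k+1}-S_{b,k}$ with $b\ne a$. In this difference, only the edge $e_{ab}$ can cancel.

Cancellation is impossible when $k=1$. It would force $S'_{i,1}=S_{b,1}=\varepsilon_{a,2}$, and the value of the step would be $\varepsilon_{a,1}<S'_{i,1}$. But this value is the second smallest entry of a row whose smallest entry is $S'_{i,1}$.

Now expand the value of a switch in the basis of edges. Its positive part consists of $k+1$ edges at $a$ without cancellation, and of $k\ge2$ edges at $a$ with cancellation. Its twin is therefore a switch with the same head, and so has a different level.

Suppose switches exist, and let $k$ be their highest level. Consider any switch of level $k$, with value $S_{a,k+1}-S_{b,k}$. Its twin has lower level, so the common positive part has at most $k$ edges. Hence $e_{ab}$ cancels, $k\ge2$, and the twin has level $k-1$ and no cancellation. Comparing positive parts gives $S_{a,k+1}-e_{ab}=S_{a,k}$. Since $e_{ab}$ occurs in $S_{b,k}$,

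$$\varepsilon_{a,k}<\varepsilon_{a,k+1}=e_{ab}\le\varepsilon_{b,k}.$$

As $k\ge2$, the steps of level $k$ define a permutation $b\mapsto a$ of $\{1,\dots,n\}$, whose non-fixed points are the switches. The number $\varepsilon_{\cdot,k}$ would decrease strictly around a nontrivial cycle, which is absurd.

Descending from level $n-2$, we obtain a relabelling with $S'_{i,k}=S_{i,k}$ for all $i,k$. The two matrices then have the same off-diagonal entries in each row. Since $e_{ij}$ is the only such entry common to rows $i$ and $j$, we get $e'_{ij}=e_{ij}$.

For the last assertion, consider a rational combination $\sum_{i<j}c_{ij}\rho(x_i,x_j)$ with some $c_{ab}\ne0$. It is analytic where all pairs lie in $\mathcal O$. By (S.1), its mixed derivative in $(x_a,x_b)$ vanishes nowhere on that set. Its zero set is thus null, and there are countably many such combinations. ∎

S.2. *Regular and matched samples.* Let $d=\dim M$ and $\ell=d(d+1)/2$. For $I\subset\{1,\dots,n\}$, put $\Phi_I(x_I)=(\rho(x_i,x_j))_{i<j,\ i,j\in I}$. We write $[k]=\{1,\dots,k\}$ and $\Phi=\Phi_{[n]}$. A sample $x$ is *regular* if:

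* **(R1)** all pairs $(x_i,x_j)$ lie in $\mathcal O$;
* **(R2)** for each $I$, the map $\Phi_I$ has constant rank near $x_I$;
* **(R3)** for each $i$, any $d$ or fewer of the vectors $v_{ij}=\exp_{x_i}^{-1}(x_j)$, $j\ne i$, are linearly independent, and so are any $\ell$ or fewer of the tensors $v_{ij}\otimes v_{ij}$.

Regular samples form an open set, invariant under isometries and permutations, and their subsamples are regular. This set has full volume. Indeed, on each component of the set defined by (R1), ranks are maximal outside the zero set of a nonzero analytic minor. For fixed $x_i$, the failure of (R3) is a proper algebraic condition on the $v_{ij}$.

By the constant rank theorem, $\Phi$ maps a small neighbourhood of a regular sample $x$ submersively onto an analytic submanifold. Let $\mathcal V(x)$ be its germ at $\Phi(x)$. The coordinate projection $\mathcal V(x)\to\mathcal V(x_I)$ is a submersion, because its composition with $\Phi$ is one.

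We say that regular samples $x\in M^n$ and $x'\in M'^n$ are *matched* if $\Phi(x)=\Phi'(x')$ and $\mathcal V(x)=\mathcal V'(x')$. Submersions are open, so $x_I$ and $x'_I$ are then matched for every $I$.

LEMMA S.1. *For almost every regular $x\in M^n$, every regular $x'\in M'^n$ with $\Phi'(x')=\Phi(x)$ satisfies $\mathcal V(x)\subset\mathcal V'(x')$.*

*Proof.* Cover the two sets of regular samples by countably many open sets $W_\alpha$ and $W'_\beta$, mapped submersively onto embedded analytic submanifolds $V_\alpha$ and $V'_\beta$. Let $Z_{\alpha\beta}$ be the set of points of $V_\alpha\cap V'_\beta$ that are not interior to this intersection, relative to $V_\alpha$.

Near such a point, $V'_\beta$ is defined by analytic equations. One of them does not vanish identically on a small connected neighbourhood in $V_\alpha$. Thus $Z_{\alpha\beta}$ is null in $V_\alpha$, and $W_\alpha\cap\Phi^{-1}(Z_{\alpha\beta})$ is null. Every regular $x$ outside these countably many sets has the required property. ∎

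For regular $x$, let $R_k=\dim\mathcal V(x_{[k]})$. Moving $x_{k+1}$ alone changes only the distances to that point, with rank $\min(k,d)$ by (R3). Hence

$$R_{k+1}\ge R_k+\min(k,d),\qquad R_k\le kd.\tag{S.2}$$

Let $f_k=kd-R_k$ be the dimension of the fibre of $\Phi_{[k]}$ at $x_{[k]}$. For $n\ge d$, summing (S.2) gives

$$\ell\ge f_d\ge f_{d+1}\ge\dots\ge f_n\ge0.\tag{S.3}$$

Let $\kappa$ be the dimension of the isometry group of $M$. If $n>d$, an isometry fixing a regular sample fixes $x_1$ and a basis of $T_{x_1}M$, so it is the identity. The orbit of $x$ then has dimension $\kappa$ and lies in a fibre of $\Phi$. Therefore

$$f_n\ge\kappa.\tag{S.4}$$

S.3. *Proof of Theorem 2.2.* The next lemma recovers the metric tensor from the gradients of $\ell$ distance functions. This device is used in inverse problems; see Katchalov, Kurylev and Lassas (2001). We also use the following extension theorem (Kobayashi and Nomizu, 1963, Chapter VI, Corollary 6.4): an isometry between connected open subsets of complete simply connected analytic Riemannian manifolds extends to a global isometry.

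LEMMA S.2. *Let $\dim M=\dim M'=d$ and $k\ge\ell$. Let $x\in M^{k+1}$ and $x'\in M'^{k+1}$ be matched, with $f_k=f_{k+1}$. Then the universal covers are isometric. If $M$ and $M'$ are simply connected, some isometry sends $x_i$ to $x'_i$ for every $i$.*

*Proof.* Let $\mathcal L$ be the fibre of $\mathcal V(x)\to\mathcal V(x_{[k]})$ through $\Phi(x)$. It is a manifold germ of dimension $R_{k+1}-R_k=d$, and it is the same for $x$ and $x'$. By (R3), the maps

$$\iota(y)=\Phi(x_1,\dots,x_k,y),\qquad\iota'(y')=\Phi'(x'_1,\dots,x'_k,y')$$

are immersions near $x_{k+1}$ and $x'_{k+1}$. They take values in $\mathcal L$, so they are local diffeomorphisms onto $\mathcal L$. The local diffeomorphism $\varphi=\iota'^{-1}\circ\iota$ sends $x_{k+1}$ to $x'_{k+1}$ and satisfies

$$\rho'(\varphi(y),x'_j)=\rho(y,x_j)=:u_j(y),\qquad j\le k.\tag{S.5}$$

By (S.1), the differential of $u_j$ has squared norm $2u_j$ both for the metric $g$ and for $\varphi^*g'$. By (R3), the tensor squares of these $k\ge\ell$ differentials span the symmetric $2$-tensors at each point near $x_{k+1}$. The two dual metrics therefore coincide, and $\varphi$ is an isometry.

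We lift $\varphi$ locally to the universal covers and extend it, which proves the first claim. In the simply connected case, let $F$ be the extension. Differentiating (S.5) shows that its differential sends $\exp_{x_{k+1}}^{-1}(x_j)$ to $\exp_{x'_{k+1}}^{-1}(x'_j)$. Hence $F(x_j)=x'_j$. ∎

LEMMA S.3. *Let $n>d^2+d$, and let $x\in M^n$ and $x'\in M'^n$ be matched. Then the universal covers are isometric. If $M$ and $M'$ are simply connected, some isometry sends $x_i$ to $x'_i$ for every $i$.*

*Proof.* We first show that $d'=\dim M'$ equals $d$. The numbers $R_k$ are the same for $x$ and $x'$. If $d'<d$, then $nd-\ell\le R_n\le n(d-1)$, which contradicts $n>\ell$. If $d'>d$, then (S.2) on $M'$ gives

$$R_n\ge n(d+1)-\tfrac12(d+1)(d+2).$$

For $d\ge2$, this exceeds $nd$. For $d=1$, it equals $2n-3>n-1$, whereas (S.4) with $\kappa=1$ gives $R_n\le n-1$. So $d'=d$.

We have $n\ge2\ell+1$ and $\ell\ge d$. By (S.3), the $\ell+2$ integers $f_\ell\ge\dots\ge f_{2\ell+1}$ lie in $[0,\ell]$. Thus $f_k=f_{k+1}$ for some $k\in[\ell,2\ell]$. Lemma S.2, applied to the first $k+1$ points, gives the first claim.

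Assume now that the manifolds are simply connected. Every $y\in M^{k+1}$ close to $x_{[k+1]}$ and with the same distances is matched with $x_{[k+1]}$. By Lemma S.2 with $M'=M$, it lies in the orbit of $x_{[k+1]}$. This orbit has dimension at most $\kappa$, so $f_{k+1}\le\kappa$. Together with (S.3) and (S.4), this gives

$$f_k=f_{k+1}=\dots=f_n=\kappa.$$

In particular $f_{n-1}=f_n$, and Lemma S.2 applies to the whole sample. ∎

LEMMA S.4. *Let $M,M'$ be compact, with injectivity radii at least $10\delta$. If $x$ and $x'$ are matched and $x$ is $\delta$-dense, some isometry $M\to M'$ sends $x_i$ to $x'_i$ for every $i$.*

*Proof.* For $p\in M$, let $I_p=\{i:\mathrm d(p,x_i)<2\delta\}$. It has more than $d^2+d$ elements. The subsample $x_{I_p}$ lies in $\mathrm B(p,2\delta)$, and $x'_{I_p}$ lies in a ball of radius $4\delta$.

Balls of radius $4\delta$ lift to the universal covers with their distances preserved. The lifted subsamples are therefore matched. Lemma S.3 yields a local isometry $F_p:\mathrm B(p,4\delta)\to M'$ with $F_p(x_i)=x'_i$ for $i\in I_p$.

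Let $\mathrm d(p,q)<\delta$. The maps $F_p$ and $F_q$ are both defined on $\mathrm B(p,3\delta)$, and agree at the sample points in $\mathrm B(p,\delta)$. Both send the minimal segment between two such points to the unique minimal segment between their images. By (R3), they have the same differential at one of these points. Hence they agree on $\mathrm B(p,3\delta)$.

It follows that $F(p)=F_p(p)$ defines a local isometry with $F(x_i)=x'_i$. Since $M$ is compact, $F$ is a Riemannian covering.

Suppose that $F(p)=F(q)$ with $p\ne q$. A minimal segment from $p$ to $q$ is mapped to a geodesic loop, so $\mathrm d(p,q)\ge20\delta$. Choose $x_i$ and $x_j$ within $\delta$ of $p$ and $q$. Then $\mathrm d(x_i,x_j)=\mathrm d'(x'_i,x'_j)<2\delta$, so $\mathrm d(p,q)<4\delta$. This contradiction shows that $F$ is an isometry. ∎

To prove Theorem 2.2, let $G$ be a Borel set of full volume of regular samples that satisfy the assumption of Theorem 2.1 and the conclusion of Lemma S.1. Define $G'$ symmetrically, and intersect it with its images under all permutations.

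If $x\in G$ and $x'\in G'$ have the same signatures, Theorem 2.1 gives $\Phi(x)=\Phi'(x')$ after relabelling. Lemma S.1, used in both directions, shows that the samples are matched. Lemmas S.3 and S.4 conclude. ∎

S.4. *Proof of Theorem 2.3.* The map $\mathbf S$ is continuous, and the isometry group $K$ of $M$ is compact. The pairs of non-congruent samples with equal signatures thus form a $\sigma$-compact set. Its projection is the complement of $\mathscr I_n$, so $\mathscr I_n$ is Borel.

Let $n>d^2+d$, and let $\delta$ be one tenth of the injectivity radius. Let $A$ be the set of all regular samples if $M$ is simply connected, and the set of regular $\delta$-dense samples otherwise. By Lemmas S.3 and S.4, a sample matched with $x\in A$ lies in the $K$-orbit of $x$. This applies to the fibre of $\Phi$ near $x$, so $f_n=\kappa$. Thus $\Phi$ has rank $t=nd-\kappa$ on $A$. By (S.4), it has rank at most $t$ at every regular sample.

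Let $B$ be the set of non-regular samples, which is null and $K$-invariant. We claim that $\mathcal H^t(\Phi(B))=0$, where $\mathcal H^t$ is the Hausdorff measure.

We apply the slice theorem to the action of $K$ on $M^n$ (Bredon, 1972, Chapter VI). Near an orbit with stabiliser $H$, the action is that on $K\times_HT$, for an orthogonal representation $T$ of $H$ of dimension $t+\dim H$. The nearby points of the same orbit type form $K\cdot T^H$, where $T^H$ is the fixed subspace. There are two cases.

* If $H$ is trivial, $B$ meets the $t$-dimensional slice in a null set, by Fubini's theorem.
* If $H$ is not trivial, it has a free orbit in $T$, because regular samples are dense. It then has a free orbit in a sphere of $(T^H)^\perp$. So $\dim(T^H)^\perp>\dim H$, and $\dim T^H<t$.

There are finitely many orbit types, and each is covered by countably many such sets $K\cdot T^H$. Since $\Phi$ is Lipschitz and $K$-invariant, the claim follows.

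On $A$, the map $\Phi$ is locally a submersion onto a $t$-dimensional submanifold. So almost every $x\in A$ satisfies $\Phi(x)\notin\Phi(B)$, the assumption of Theorem 2.1, and the conclusion of Lemma S.1 with $M'=M$.

Take such an $x$, and any $x'\in M^n$ with $\mathbf S(x')=\mathbf S(x)$. After relabelling, $\Phi(x')=\Phi(x)$. Then $x'$ is regular and $\mathcal V(x)\subset\mathcal V(x')$. Since $\dim\mathcal V(x')\le t=\dim\mathcal V(x)$, the samples are matched, hence congruent. Therefore $\epsilon_n\le1-\mathbb P_0(A)$.

This bound is zero in the simply connected case. In general, fix a finite $\delta/2$-net of $M$. If $x$ is not $\delta$-dense, some ball of radius $\delta/2$ centred on the net contains at most $d^2+d$ points. The binomial tail bound shows that this has probability at most $Ce^{-cn}$. ∎

S.5. *Proofs of Theorem 3.1, Corollary 3.1 and Proposition 3.1.*

*Proof of Theorem 3.1.* Let $E\subset M^n$ be invariant and Borel. By definition of $\mathscr I_n$, the set $E\cap\mathscr I_n$ and its complement have disjoint images under $\mathbf S$. Two disjoint continuous images of Borel sets are separated by a Borel set (Kechris, 1995, Theorem 14.7). So $E\cap\mathscr I_n$ is measurable with respect to $\mathbf S$.

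For the first claim, take $E=\{\psi=0\}$, and let $\psi^*$ vanish exactly on $E\cap\mathscr I_n$.

For the second, assume that the laws of $\mathbf S$ agree. Then $\mathbb P(\mathscr I_n)=1$, and $\mathbb P(E)=\mathbb P_0(E)$ for every invariant Borel set $E$. Averaging a bounded function over isometries and permutations gives $\bar{\mathbb P}=\mathbb P_0$. The converse holds because $\mathbf S$ is invariant.

Finally, let $\mathbb P=\mu^{\otimes n}$ and $\bar{\mathbb P}=\mathbb P_0$. Let $u$ be continuous and $F$ be a Haar-distributed isometry. The one- and two-point marginals of $\bar{\mathbb P}$ show that $\int u\circ F\,\mathrm d\mu$ has mean $\int u\,\mathrm d\mu_0$ and variance zero. It is continuous in $F$, so $\int u\,\mathrm d\mu=\int u\,\mathrm d\mu_0$. ∎

*Proof of Corollary 3.1.* Replace $G$ and $G'$ in Theorem 2.2 by $\sigma$-compact subsets of full volume. Their images under $\mathbf S$ are disjoint Borel sets. The indicator of $\mathbf S(G')$ is the required test. ∎

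*Proof of Proposition 3.1.* In normal coordinates on either manifold, $v\mapsto\lambda^{-2}\Phi(\lambda v)$ converges locally in $C^1$, as $\lambda\to0$, to $v\mapsto(|v_i-v_j|^2/2)_{i<j}$. This limit is a submersion at any affinely independent configuration.

For small $\lambda$, there is therefore a nonempty open set $W\subset\mathbb R^{\binom n2}$ whose points are attained, on both manifolds, at samples where the distance map is a submersion. Every subset of $W$ of positive Lebesgue measure has positive probability under both laws. So the laws of the distance matrices are not mutually singular, and neither are those of $\mathbf S$. ∎

S.6. *Proof of Theorem 3.2.* The manifolds below belong to the isospectral families of Szabó (1999) and Gordon et al. (1998). These authors compare Laplacians one torus frequency at a time. We adapt this idea to geodesics.

*Construction.* Let $r$ be the least integer with $r\ge7$, $r>\binom N2$ and $r\equiv3\pmod4$, and put $m=2^r$. Consider the Clifford algebra with $r$ anticommuting generators of square $-1$, with its monomials as an orthonormal basis. The product of the generators is central, has square $1$, and acts with trace zero. Let $E$ be its $+1$-eigenspace, of dimension $m/2$. The generators act on $E$ by skew orthogonal maps $L_1,\dots,L_r$.

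On $E\oplus E=\mathbb R^m$, set

$$J_a=L_a\oplus L_a,\qquad J'_a=L_a\oplus(-L_a),$$

and write $J_\xi=\sum_a\xi_aJ_a$ for $\xi\in\mathbb R^r$, and likewise $J'_\xi$ and $L_\xi$. Then

$$\operatorname{tr}(J_1\cdots J_r)=m,\qquad\operatorname{tr}(J'_1\cdots J'_r)=0.\tag{S.6}$$

For a unit vector $\eta$, the orthogonal map $T_\eta=\mathrm{Id}\oplus L_\eta$ satisfies

$$T_\eta J_\xi=J'_\xi T_\eta\qquad\text{for all }\xi\perp\eta.\tag{S.7}$$

Let $\alpha_a=\langle J_aX,dX\rangle$ on $\mathbb S^{m-1}$, and $\alpha=(\alpha_1,\dots,\alpha_r)$. Let $M$ be $\mathbb S^{m-1}\times\mathbb R^r/\mathbb Z^r$ with the metric

$$g=|dX|^2+\sum_a(dz_a+\alpha_a)^2.$$

Define $M'$ in the same way from $J'$. Both volumes equal the product volume, and $d=2^r-1+r\le2^{N^2/2+6}$.

Put $\beta(X,Y)=(\langle X,Y\rangle,\langle J_1X,Y\rangle,\dots,\langle J_rX,Y\rangle)$. The vectors $X,J_1X,\dots,J_rX$ are orthonormal and $r+1<m$. So for each $X$, we have $|\beta(X,Y)|<1$ for almost every $Y$.

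LEMMA S.5. *If $\beta(X,Y)=\beta'(X',Y')$ and this vector has norm less than $1$, then $\mathrm d((X,z),(Y,w))=\mathrm d'((X',z),(Y',w))$ for all $z,w$. The same holds for two pairs in the same manifold.*

*Proof.* Let $(\gamma,\zeta)$ be a minimal geodesic from $(X,z)$ to $(Y,w)$, parametrised by $[0,1]$. Varying $\zeta$ shows that $\xi=\dot\zeta+\alpha(\dot\gamma)$ is constant. Varying $\gamma$ shows that it is critical, with fixed endpoints, for

$$\mathcal A_\xi(\gamma)=\tfrac12\int|\dot\gamma|^2+\Big\langle\xi,\int\alpha(\dot\gamma)\Big\rangle.$$

We construct a curve $\gamma'$ from $X'$ to $Y'$ with $|\dot\gamma'|=|\dot\gamma|$ and $\int\alpha'(\dot\gamma')=\int\alpha(\dot\gamma)$.

If $\xi=0$, then $\gamma$ is a great-circle arc $a(s)X+b(s)Y$, and we take $\gamma'=aX'+bY'$.

Suppose $\xi\ne0$. For $\eta$ near $\xi$, the maps $J_\eta/|\eta|$ and $J'_\eta/|\eta|$ are orthogonal complex structures. For these structures, $(X,Y)$ and $(X',Y')$ have the same Hermitian Gram matrix, which is nonsingular since $|\beta|<1$. The Gram–Schmidt process gives orthogonal maps $U_\eta$, smooth in $\eta$, with

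$$U_\eta J_\eta=J'_\eta U_\eta,\qquad U_\eta X=X',\qquad U_\eta Y=Y'.$$

Then $\mathcal A'_\eta\circ U_\eta=\mathcal A_\eta$, so $\gamma'=U_\xi\gamma$ is critical for $\mathcal A'_\xi$. Differentiate $\mathcal A'_\eta(U_\eta\gamma)=\mathcal A_\eta(\gamma)$ at $\eta=\xi$. The variation of the curve fixes its endpoints and contributes nothing. This leaves $\int\alpha'(\dot\gamma')=\int\alpha(\dot\gamma)$.

In both cases, define $\zeta'(0)=z$ and $\dot\zeta'=\xi-\alpha'(\dot\gamma')$. The curve $(\gamma',\zeta')$ ends at $(Y',w)$ and has the same length as $(\gamma,\zeta)$. This gives one inequality between the distances, and the other follows by symmetry. ∎

*First property.* By Lemma S.5 and translation invariance, when $|\beta|<1$ the distance is one and the same function of $(\beta,w-z)$ on both manifolds. For fixed $X$ and uniform $Y$, the vector $\beta(X,Y)$ has the law of the first $r+1$ coordinates of $Y$. So the law of the distance from a fixed point to a uniform point depends neither on the point nor on the manifold.

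*Second property.* Let $X_1,\dots,X_N$ be independent and uniform on $\mathbb S^{m-1}$. A linear form in the array $(\beta'(X_i,X_j))_{i<j}$ can be written

$$\sum_{i<j}\langle(c_{ij}+J'_{\xi_{ij}})X_i,X_j\rangle.$$

Since $\binom N2<r$, some unit vector $\eta$ is orthogonal to all the $\xi_{ij}$. Replacing each $X_i$ by $T_\eta X_i$ preserves the law of the sample and, by (S.7), replaces $J'$ by $J$ in this expression. By the Cramér–Wold theorem, the arrays built from $\beta$ and $\beta'$ have the same law. The torus coordinates are independent of them, so the distance matrices have the same law.

*Third property.* Let $Z_a=\partial/\partial z_a$, and identify vectors tangent to the sphere with their horizontal lifts. The projection $M\to\mathbb S^{m-1}$ is a Riemannian submersion with flat totally geodesic fibres. Its curvature forms are $\Omega_a=d\alpha_a$, with $\Omega_a(U,V)=2\langle J_aU,V\rangle$.

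O'Neill's formulas (Besse, 1987, Proposition 9.36) give, for horizontal $U$ and a horizontal orthonormal frame $(E_i)$,

$$\begin{aligned}
\mathrm{Ric}(U,U)&=(m-2)|U|^2-\tfrac12\sum_a|\Omega_a(U,\cdot)|^2=(m-2-2r)|U|^2+2\sum_a\langle U,J_aX\rangle^2,\\
\mathrm{Ric}(Z_a,Z_b)&=\tfrac14\sum_{i,j}\Omega_a(E_i,E_j)\Omega_b(E_i,E_j)=(m-2)\delta_{ab},\\
\mathrm{Ric}(U,Z_a)&=\tfrac12d^*\Omega_a(U)=(m-2)\langle U,J_aX\rangle.
\end{aligned}$$

The last line uses $d^*d\alpha_a=2(m-2)\alpha_a$, valid for Killing forms on the sphere.

Let $\mathcal D$ be the horizontal lift of $\{X,J_1X,\dots,J_rX\}^\perp$. The operator $\mathrm{Ric}-(m-2-2r)$ vanishes on $\mathcal D$. It preserves each plane spanned by $J_aX$ and $Z_a$, where its determinant is $4r-(m-2)^2\ne0$. So $\mathcal D$ is exactly the eigenspace of $m-2-2r$. The same holds on $M'$, and any local isometry sends $\mathcal D$ to $\mathcal D'$.

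Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\{X,J_1X,\dots,J_rX\}^\perp$, and let $Q_\xi=\Pi J_\xi\Pi$, viewed as an operator on $\mathcal D$. The map $\xi\mapsto Q_\xi$ is injective, since $J_\xi$ is invertible for $\xi\ne0$ and $\dim\mathcal D>m/2$.

The forms $dz_a+\alpha_a$ and $\alpha_a$ make up an orthonormal basis of the annihilator of $\mathcal D$. For $\tau=\sum_as_a(dz_a+\alpha_a)+\sum_at_a\alpha_a$ and sections $U,V$ of $\mathcal D$,

$$\tau([U,V])=-2\langle Q_{s+t}U,V\rangle.$$

So the linear map $\tau\mapsto Q_{s+t}$ is determined by the local geometry. Restricting it to the orthogonal complement of its kernel determines $(Q_1,\dots,Q_r)$ up to an orthogonal change of basis of $\mathbb R^r$. Consequently,

$$\chi=\Big|\frac1{r!}\sum_\sigma\operatorname{sgn}(\sigma)\operatorname{tr}\big(Q_{\sigma(1)}\cdots Q_{\sigma(r)}\big)\Big|$$

is preserved by local isometries.

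Each trace equals $\operatorname{tr}(\Pi J_{\sigma(1)}\cdots\Pi J_{\sigma(r)})$. The projection $\mathrm{Id}-\Pi$ has rank $r+1$, so removing the $r$ factors $\Pi$ one by one changes this trace by at most $r(r+1)$. By anticommutation and (S.6), we get $\chi\ge2^r-r(r+1)$ everywhere on $M$, and $\chi\le r(r+1)$ everywhere on $M'$. Since $2^r>2r(r+1)$ for $r\ge7$, no local isometry exists. ∎
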